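# The Exact Synchronization Neighborhood of Strongly Coupled Mismatched Systems on Random Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting neighborhood to which a large network of mismatched nonlinear systems synchronizes. The nodes have Lipschitz dynamics with a common compact convex invariant set, and the inner coupling is the identity. The graph is random regular of fixed degree at least three, and the coupling gain $\sigma$ tends to infinity with the size $N$, at any rate. For independent, identically distributed constant mismatches, the node states ultimately fill convexified reachable sets of one uncoupled system, with a doubly exponential tail. When $\sigma$ is proportional to $\ln\ln N$, this gives the exact limiting shape and radius of the neighborhood. For the worst placement of mismatches, the same shape appears when $\sigma$ is proportional to $\ln N$. The results are applied to Lorenz oscillators.

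***Index terms:*** Synchronization, parameter mismatch, random networks, reachable sets, concentration of measure.

## I. Introduction

Diffusively coupled systems with unequal parameters generally do not synchronize exactly. Their states gather in a neighborhood of the average trajectory, and a designer needs to know how far the worst node can be from its center.

For identical systems, the master stability function of Pecora and Carroll [1] reduces local synchronization to the Laplacian spectrum. Bursts caused by small mismatches were studied in [2], and linearized theories of the error were developed in [3], [4]. In [5], lower bounds on the probability of $\varepsilon$-synchronization were used to study its phase transition in random networks.

Manaffam, Seyedi, Vosoughi and Javidi [6] posed the problem as that of locating the center and the radius of the neighborhood. Their nonlinear Lyapunov bound on the total error has order $\sqrt N/\sigma$ on an expander, so it makes the error of every node small when $\sigma\gg\sqrt N$. Further work established persistence of synchronization [7], practical synchronization of a fixed network under strong coupling [8]–[10], and scalable sufficient conditions for linear agents [11]. Recent graph limit methods give synchronization of all but a vanishing fraction of the nodes [12]. These results bound the neighborhood or describe its bulk. To our knowledge, its shape in a large sparse nonlinear network has not been determined.

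In this paper, we find that shape for identity inner coupling on random regular graphs, as $N,\sigma\to\infty$. The node dynamics need only be Lipschitz with a common compact convex invariant set. They may be chaotic, and the mismatch need not be small. We first treat independent mismatches, then their worst placement. Finally, we give inner and outer descriptions for arbitrary undirected graphs whose random walk has a cutoff.

Several ingredients have precedents. Invariance of convex sets under diffusion is classical [13], and convex enclosures of reachable sets are used in validated numerics [14]. Doubly exponential tails caused by rare regions are known for random linear operators on trees [15]. The random walk arguments draw on [16]–[18], and Lemma 4 adapts the cone condition of inertial manifold theory [19].

### A. Notations and Symbols

The Euclidean norm and its induced matrix norm are $\|\cdot\|$, the Hausdorff distance is $d_H$, and $\pi$ is the uniform probability vector on the nodes. "With high probability" (whp) means with probability tending to one as $N\to\infty$. Positive constants $c,C$ may change from line to line and never depend on $N$ or $\sigma$.

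## II. System Model

Consider the network of [6] with identity inner coupling and no input,

$$\dot x_i=F(x_i,\gamma_i)+\sum_{j=1}^N a_{ij}(x_j-x_i),\qquad F(x,g)=f(x)+G(x)g. \tag{1}$$

Here $x_i\in\mathbb R^n$, the mismatches $\gamma_i\in\mathcal P\subset\mathbb R^m$ are constant, and $a_{ij}=a_{ji}\ge0$. Let $L$ be the Laplacian and $\mu$ its second smallest eigenvalue. Write $\bar x=\frac1N\sum_jx_j$ and $e_i=x_i-\bar x$.

**Assumption 1.** The set $\mathcal P$ is compact, and $f,G$ are locally Lipschitz. A compact convex set $\Omega$ is forward invariant under $\dot y=F(y,g)$ for every $g\in\mathcal P$.

This assumption holds throughout, and initial states lie in $\Omega$. After modifying $f,G$ outside $\Omega$, we may suppose that they vanish outside a closed ball $\Omega'\supset\Omega$ of diameter $D$. Let $K$ be a Lipschitz constant of every $F(\cdot,g)$, and let $B$ bound $\|F\|$ and $\|G\|$. Denote the flow of $F(\cdot,g)$ by $\phi_t^g$, and that of $f$ by $\phi_t$.

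**Assumption 2.** The graph is uniformly distributed among simple $d$-regular graphs on $N$ nodes, where $d\ge3$ is fixed and $dN$ is even. Each edge has weight $\sigma=\sigma_N$, and $\sigma\to\infty$.

We put

$$v=(d-2)\sigma,\qquad \kappa=(d-2)\ln(d-1),$$

so that $(d-1)^{v\tau}=e^{\kappa\sigma\tau}$.

A *steady motion* is a solution of (1) lying in $\Omega^N$ for all $t\in\mathbb R$. For a fixed network, any sequence of later and later time shifts of a solution has a subsequence converging locally uniformly to a steady motion. Our conclusions about steady motions therefore hold for every solution at all large times, with an arbitrarily small additional tolerance.

For $h\ge0$ and $\mathcal S\subset\mathbb R^n$, let

$$\mathcal C_h(\mathcal S)=\operatorname{conv}\{\phi_h^g(y):y\in\mathcal S,\ g\in\mathcal P\}.$$

The *convexified reachable set* from $s$ with horizon $\tau$ is

$$\mathcal K_\tau(s)=\overline{\bigcup_{k\ge1}\mathcal C_{\tau/k}^{\,k}(\{s\})}. \tag{2}$$

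Thus one uncoupled system is run with its parameter as a control, and convex hulls are taken along the way. In particular, $\mathcal K_\tau(s)$ contains every state reachable from $s$ at time $\tau$ with a piecewise continuous input in $\mathcal P$. Along a solution of (1), we abbreviate

$$\mathcal K_\tau[t]=\mathcal K_\tau(\bar x(t-\tau)).$$

Let $X_\theta$ be the random walk with transition matrices $P_\theta=e^{-\theta L}$, and let $\mathbb E_i$ be its expectation when $X_0=i$. The following lemmas are proved in Appendix A.

**Lemma 1.** The sets $\Omega^N$ and $(\Omega')^N$ are forward invariant under (1). If $x_j(0)=s$ for all $j$, then $x_j(\tau)\in\mathcal K_\tau(s)$ for all $j$. The map $s\mapsto\mathcal K_\tau(s)$ is $e^{K\tau}$-Lipschitz, and

$$d_H(\mathcal K_\tau[t],\mathcal K_{\tau'}[t])\le2Be^{K\tau}|\tau-\tau'|. \tag{3}$$

**Lemma 2.** Let $x$ solve (1), and let $x'$ solve (1) with a term $b_j(t)$ added at each node $j$. Then

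$$\|x_i(\tau)-x_i'(\tau)\|\le e^{K\tau}\mathbb E_i\|x_{X_\tau}(0)-x'_{X_\tau}(0)\|+\int_0^\tau e^{K\theta}\mathbb E_i\|b_{X_\theta}(\tau-\theta)\|\,d\theta.$$

The same holds for bounded solutions on the infinite $d$-regular tree.

Comparing $x$ with the solution whose nodes all start from $\bar x(t-\tau)$ gives

$$\operatorname{dist}(x_i(t),\mathcal K_\tau[t])\le e^{K\tau}\,\mathbb E_i\|e_{X_\tau}(t-\tau)\|. \tag{4}$$

The next lemma is a form of the Lyapunov bound of [6].

**Lemma 3.** On a connected graph, steady motions and solutions starting with $e=0$ satisfy $\|e\|\le B\sqrt N/\mu$. If $0\in\mathcal P$, at most $k$ mismatches are nonzero, and $\mu>K$, then steady motions satisfy $\|e\|\le2B\sqrt k/(\mu-K)$.

## III. Analytical Results

### A. Independent Mismatches

**Assumption 3.** The $\gamma_i$ are independent of each other and of the graph. They have a common law, not depending on $N$, with support $\mathcal P$ and mean zero.

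A nonzero mean can be absorbed into $f$.

**Theorem 1.** Let Assumptions 1–3 hold. Fix $\tau,\eta>0$ and put

$$N_\tau=N\exp\left(-e^{\kappa\sigma\tau}\right).$$

Then whp the following hold for every steady motion and every $t$.

1. At most $N_\tau$ nodes are farther than $\eta$ from $\mathcal K_\tau[t]$.
2. Every point of $\mathcal K_\tau[t]$ has at least $\lfloor N_\tau\rfloor$ nodes within distance $\eta$.

**Proof:** see Appendix C.

The outermost nodes correspond to $N_\tau=1$. Define the radius

$$\rho_\tau(s)=\max_{y\in\mathcal K_\tau(s)}\|y-\phi_\tau(s)\|.$$

**Corollary 1.** Let Assumptions 1–3 hold.

(a) If $\ln\ln N/(\kappa\sigma)\to T\in[0,\infty)$, then

$$d_H\big(\{x_1(t),\dots,x_N(t)\},\ \mathcal K_T(\bar x(t-T))\big)\to0,$$

$$\max_i\|e_i(t)\|-\rho_T(\bar x(t-T))\to0.$$

Both limits hold in probability, uniformly over steady motions and times.

(b) Suppose that $g\mapsto G(s)g$ is nonconstant on $\mathcal P$ for every $s\in\Omega$. Then $\max_i\|e_i\|\to0$ in this sense if and only if $\sigma/\ln\ln N\to\infty$.

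**Remark 1.** The limiting shape depends on the mismatch law only through its support. The mechanism is as follows. The walk moves away from its starting node at speed $v$, so constant mismatches on successive spheres act on that node as a time-varying control. Averaging over branches produces the convex hulls. A horizon $\tau$ involves about $e^{\kappa\sigma\tau}$ nodes, and prescribing their mismatches has a probability exponentially small in that number.

Call $s\in\Omega$ *$\delta$-sensitive* if there are points $s'\in\Omega$ arbitrarily close to $s$ with $\sup_{t\ge0}\|\phi_t(s')-\phi_t(s)\|>\delta$.

**Corollary 2.** Let Assumptions 1–3 hold, with $0$ in the interior of $\mathcal P$. Let $s$ be $\delta$-sensitive and $\operatorname{rank}G(s)=n$. There are $\tau>0$ and a neighborhood $U$ of $s$ such that the following holds whp. Whenever a steady motion has $\bar x(t)\in U$, at least $\lfloor N_\tau\rfloor$ nodes satisfy $\|e_i(t+\tau)\|>\delta$.

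**Remark 2.** Shrinking $\mathcal P$ changes $\tau$ and $U$, but not $\delta$. Under these hypotheses, arbitrarily small tolerances cause errors of a fixed size whenever $\sigma\le\ln\ln N/(\kappa\tau)$. This happens although $\mu\to\infty$ and the mean square error tends to zero.

### B. Worst Placement of Mismatches

**Theorem 2.** Let Assumptions 1 and 2 hold, with $0\in\mathcal P$. Fix $\tau,\eta>0$. Call $\gamma\in\mathcal P^N$ admissible if it has at most $e^{\kappa\sigma\tau}$ nonzero entries. Then whp:

1. For every admissible $\gamma$, every steady motion and every $t$, all nodes are within $\eta$ of $\mathcal K_\tau[t]$.
2. If $e^{\kappa\sigma\tau}\le N$, there is one admissible $\gamma$ such that $d_H(\{x_1(t),\dots,x_N(t)\},\mathcal K_\tau[t])\le\eta$ for every steady motion and every $t$.

**Proof:** see Appendix D.

**Remark 3.** At $\sigma=\ln N/(\kappa\tau)$ every $\gamma$ is admissible, so $\mathcal K_\tau$ is the exact limiting worst-case neighborhood. At $\sigma=\ln\ln N/(\kappa\tau)$, independent mismatches at all $N$ nodes give the same limiting neighborhood as the worst mismatches at $\ln N$ nodes.

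### C. Other Topologies

Let $\operatorname{tv}(\theta)=\max_{i,A}|P_\theta(i,A)-\pi(A)|$, where $A$ ranges over sets of nodes. A sequence of weighted graphs has *cutoff at $T$* if $\operatorname{tv}(\theta)\to1$ for $\theta<T$ and $\operatorname{tv}(\theta)\to0$ for $\theta>T$. Nonbipartite Ramanujan graphs of fixed degree, with weight $\ln N/(\kappa T)$, are examples [17].

**Theorem 3.** Let Assumption 1 hold, and let a sequence of connected undirected graphs have cutoff at $T\in(0,\infty)$.

1. We have $\max_i\operatorname{dist}(x_i(t),\mathcal K_T[t])\to0$, uniformly over mismatches, steady motions and times.
2. For each step function $u:[0,T]\to\mathcal P$, one can choose constant mismatches and a node $i$ in each graph so that $\|x_i(t)-y(T)\|\to0$, uniformly over steady motions and times. Here $\dot y=F(y,u)$ and $y(0)=\bar x(t-T)$.

**Proof:** see Appendix E.

## IV. Examples

Both examples are analytical.

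First take $F(x,g)=-x+g$ and $\Omega=\mathcal P=[-1,1]$, with uniformly distributed mismatches. On steady motions $\bar x$ equals the average mismatch, which tends to zero in probability. Also $\rho_\tau(0)=1-e^{-\tau}$. Fix $\varepsilon\in(0,1)$. Under Assumptions 2 and 3, the probability that all errors are ultimately below $\varepsilon$ has a sharp threshold at

$$\sigma_c=\frac{\ln\ln N}{(d-2)\,\ln(d-1)\,\ln\frac1{1-\varepsilon}}.$$

It tends to one if $\liminf\sigma/\sigma_c>1$, and to zero if $\limsup\sigma/\sigma_c<1$.

Next take the Lorenz oscillator

$$\dot y_1=a(y_2-y_1),\qquad \dot y_2=by_1-y_2-y_1y_3,\qquad \dot y_3=y_1y_2-cy_3.$$

Let $(a,b,c)$ be uniform on a box centered at $(10,28,8/3)$, with positive tolerances no larger than the 5% used in [6]. The function $V=\frac12\big(y_1^2+y_2^2+(y_3-38)^2\big)$ satisfies

$$\dot V=-ay_1^2+(a+b-38)y_1y_2-y_2^2-cy_3(y_3-38).$$

Since $|a+b-38|\le1.9<2\sqrt{9.5}$, this is negative outside a bounded set, uniformly in the parameters. A large ball centered at $(0,0,38)$ therefore satisfies Assumption 1.

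Here $G(y)=\operatorname{diag}(y_2-y_1,\,y_1,\,-y_3)$ is invertible off three planes. The nominal system has a geometric Lorenz attractor [20], whose points are $\delta$-sensitive for a common $\delta>0$. Corollary 2 applies at each of them off those planes, however small the tolerances are.

## V. Conclusion

For identity inner coupling on random regular graphs, and nodes satisfying Assumption 1, the limiting synchronization neighborhood is a convexified reachable set of a single node. Its horizon is $\ln\ln N/(\kappa\sigma)$ for independent mismatches and $\ln N/(\kappa\sigma)$ for the worst mismatches, when that ratio is held fixed. The results are asymptotic and give no convergence rate. Bounded gain and general inner coupling are not covered.

## Appendix A: Proofs of Lemmas 1–3

*Lemma 1.* By the Lie–Trotter formula for Lipschitz differential equations, the time-$\tau$ flow of (1) is the limit of $k$ alternations of the uncoupled flow and $P_h$, with $h=\tau/k$. The matrix $P_h$ replaces node states by convex combinations of them. This proves the first two assertions.

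Taking convex hulls does not increase $d_H$, so

$$d_H(\mathcal C_h(\mathcal S),\mathcal C_{h'}(\mathcal S'))\le e^{Kh}d_H(\mathcal S,\mathcal S')+B|h-h'|.$$

Iteration gives $d_H(\mathcal K_\tau(s),\mathcal K_{\tau'}(s'))\le e^{K\tau}(\|s-s'\|+B|\tau-\tau'|)$. Since $\|\dot{\bar x}\|\le B$, (3) follows. ∎

*Lemma 2.* Put $\Delta(\theta)=\mathbb E_i\|(x-x')_{X_\theta}(\tau-\theta)\|$. Variation of constants and the nonnegativity of $P_\theta$ give

$$\Delta(\theta)\le\Delta(\tau)+\int_\theta^\tau\big(K\Delta(\theta')+\mathbb E_i\|b_{X_{\theta'}}(\tau-\theta')\|\big)\,d\theta'.$$

Apply Gronwall's inequality backward from $\tau$. On the tree, $L$ is a bounded operator on bounded sequences, and the proof is unchanged. ∎

*Lemma 3.* We have

$$\tfrac12\tfrac{d}{dt}\|e\|^2\le-\mu\|e\|^2+\sum_ie_i^TF(x_i,\gamma_i).$$

The sum is at most $B\sqrt N\|e\|$. Since $\sum_ie_i=0$, we may also subtract $F(\bar x,0)$ in each term. With at most $k$ nonzero mismatches, this bounds the sum by $K\|e\|^2+2B\sqrt k\|e\|$. Integrate from the initial time, or from $-\infty$ for a steady motion. ∎

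## Appendix B: Random Graphs and Patterns on the Tree

### 1) The pairing model

Give each node $d$ numbered half-edges and pair all half-edges uniformly at random. We use three published facts.

- The resulting graph is simple with probability bounded away from zero, and is uniform conditionally on being simple [21].
- In a uniform simple $d$-regular graph, whp all nontrivial eigenvalues of the unweighted adjacency matrix have modulus at most $2\sqrt{d-1}+o(1)$ [22].
- In that graph, whp every ball of radius $O(\ln\ln N)$ contains at most one cycle [16].

Call a pairing *good* if its graph is simple and $\mu\ge c_d\sigma$, where $c_d=(d-2\sqrt{d-1})/2$. A simple pairing is good whp, and $\Pr(\text{good})\ge c_1>0$ for large $N$.

Let $\mathbb T$ be the rooted $d$-regular tree with edge weight $\sigma$. Following numbered half-edges from node $i$ without backtracking defines a covering map $\iota_i$ from $\mathbb T$ to the graph. Solutions of (1) lift to $\mathbb T$. Also $X=\iota_i(\tilde X)$, where $\tilde X$ is the walk on $\mathbb T$ started at the root.

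Away from the root, the depth of $\tilde X$ increases at rate $(d-1)\sigma$ and decreases at rate $\sigma$. For fixed $\theta$, it is therefore $v\theta+O(\sqrt\sigma)$ in probability. Given its depth, $\tilde X_\theta$ is uniform on that sphere. The ball of radius $r$ has at most $3(d-1)^r$ vertices.

For two distinct numbered nonbacktracking paths of length at most $r=o(N)$, from equal or different nodes,

$$\Pr(\text{the endpoints coincide})=O(r^2/N). \tag{5}$$

Indeed, reveal the at most $2r$ pairs that they use. A coincidence requires one of these pairs to reach a node already seen, and each does so with conditional probability $O(r/N)$.

### 2) Realization of the convexified reachable set

**Proposition 1.** Fix $\tau,\epsilon>0$. There are maps $y^1,\dots,y^J:\Omega\to\Omega$ and, for each $\sigma$, patterns $\gamma^1,\dots,\gamma^J:\mathbb T\to\mathcal P$ with these properties.

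- The patterns take values in a finite set independent of $\sigma$.
- For each $s\in\Omega$, every point of $\mathcal K_\tau(s)$ is within $\epsilon$ of some $y^p(s)$.
- Start all vertices of $\mathbb T$ at $s$, with mismatches $\gamma^p$. As $\sigma\to\infty$, the state of the root at time $\tau$ tends to $y^p(s)$, uniformly in $s\in\Omega$.

*Proof.* A *plan* consists of positive integers $k,b$ and a value $g_\xi\in\mathcal P$ for each word $\xi$ of length at most $k$ over an alphabet of $q=(d-1)^b$ letters. With $h=\tau/k$, define

$$y_\xi=s\quad(|\xi|=k),\qquad y_\xi=\frac1q\sum_{a=1}^q\phi_h^{g_{\xi a}}(y_{\xi a})\quad(|\xi|<k). \tag{6}$$

Convex weights can be approximated by multiples of $1/q$, so the values $y_\emptyset(s)$ of all plans are dense in $\mathcal K_\tau(s)$. These values and $\mathcal K_\tau(s)$ are $e^{K\tau}$-Lipschitz in $s$. By compactness, finitely many plans give the second property. It remains to realize a given plan.

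Put $r_l=\lceil(l-1)vh+\sigma^{2/3}\rceil$. Each vertex at depth $r_l$ has $q$ descendants at depth $r_l+b$. For $l\le k$, the $l$th *letter* of a vertex of depth at least $r_l+b$ records which of these descendants lies on its path from the root. Give each vertex the mismatch $g_\xi$, where $\xi$ is the word formed by its letters.

The transient walk $\tilde X$ converges to a ray, whose letters we call $\xi_1,\dots,\xi_k$. Let $\mathcal F_\theta$ be the filtration of the walk. Fix $\theta\in[0,\tau]$ and put $l=\lceil\theta/h\rceil$. We need two observations.

(A) With probability tending to one, $\tilde X_\theta$ has depth below $r_{l+1}$ and its word is $\xi_1\dots\xi_l$. This follows from the depth estimate, because the probability of ever returning $j$ levels is $(d-1)^{-j}$.

(B) When $\tilde X_\theta$ has depth below $r_{l+1}$, the word $\xi_{l+1}\dots\xi_k$ is uniform conditionally on $\mathcal F_\theta$ and $\xi_1,\dots,\xi_l$. This follows by symmetry under the automorphisms that fix the ball of radius $r_{l+1}$ pointwise.

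With $\xi=\xi_1\dots\xi_l$, set

$$g(\theta)=g_\xi,\qquad Z_\theta=\phi^{g_\xi}_{lh-\theta}(y_\xi),\qquad W_\theta=s+\int_\theta^\tau F(Z_{\theta'},g(\theta'))\,d\theta'.$$

Backward induction in (6) shows that averaging $W_\theta$ uniformly over the remaining letters gives $Z_\theta$. By (A), $Z_\theta$ equals a bounded $\mathcal F_\theta$-measurable variable with probability tending to one. Together with (B), this gives

$$\mathbb E\big\|\mathbb E[W_\theta\mid\mathcal F_\theta]-Z_\theta\big\|\to0.$$

Let $x$ be the solution on $\mathbb T$ with this pattern, denoted $\gamma$, and put $Y_\theta=x_{\tilde X_\theta}(\tau-\theta)$. Variation of constants gives

$$Y_\theta=\mathbb E\Big[s+\int_\theta^\tau F(Y_{\theta'},\gamma_{\tilde X_{\theta'}})\,d\theta'\ \Big|\ \mathcal F_\theta\Big].$$

By (A), $\Pr(\gamma_{\tilde X_{\theta'}}\ne g(\theta'))\to0$. Consequently,

$$\mathbb E\|Y_\theta-Z_\theta\|\le\epsilon_\sigma(\theta)+K\int_\theta^\tau\mathbb E\|Y_{\theta'}-Z_{\theta'}\|\,d\theta',$$

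where $\epsilon_\sigma$ is uniformly bounded, independent of $s$, and tends to zero at every $\theta$. Gronwall's inequality and dominated convergence give $Y_0-Z_0\to0$. Since $Y_0$ is the state of the root and $Z_0=y_\emptyset(s)$, the plan is realized. ∎

Now lift any steady motion by $\iota_i$ and compare it with this solution. Lemma 2 gives

$$\begin{aligned}\|x_i(t)-y^p(\bar x(t-\tau))\|\le o(1)&+e^{K\tau}\mathbb E_i\|e_{X_\tau}(t-\tau)\|\\&+Be^{K\tau}\int_0^\tau\mathbb E_i\|\gamma_{X_\theta}-\gamma^p_{\tilde X_\theta}\|\,d\theta.\end{aligned} \tag{7}$$

## Appendix C: Proof of Theorem 1 and Its Corollaries

We work in the pairing model. It suffices to bound the probabilities of failure on good pairings. Passing to subsequences, assume $\ln\ln N/(\kappa\sigma)\to T\in[0,\infty]$.

### 1) Reduction to polynomially many solutions

Put $S=\ln N/(c_d\sigma)$, so that $e^{KS}=N^{o(1)}$. Let $x^z$ be the solution whose nodes all start at $z$, and let $e^z$ be its error at time $S$. Fix a $1/N$-net $\mathcal Z\subset\Omega'$ with $O(N^n)$ points.

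**Lemma 4.** On a good pairing, for every $\gamma$, steady motion and time $t$, some $z\in\mathcal Z$ satisfies $\max_j\|e_j(t)-e_j^z\|=o(1)$. The bound is uniform in these choices.

*Proof.* Shift time so that $t=S$. The map $z\mapsto\bar x^z(S)$ is a bounded continuous perturbation of the identity of $\mathbb R^n$, so it is onto by Brouwer's theorem. Choose $z$ with $\bar x^z(S)=\bar x(S)$. Then $z\in\Omega'$, since otherwise $x^z$ is constant.

Let $\Delta_\parallel$ and $\Delta_\perp$ be the norms of the components of $x-x^z$ along and orthogonal to the synchronous subspace. Almost everywhere,

$$\dot\Delta_\parallel\ge-K(\Delta_\parallel+\Delta_\perp),\qquad \dot\Delta_\perp\le-\mu\Delta_\perp+K(\Delta_\parallel+\Delta_\perp).$$

Once $\mu\ge4K$, these imply

$$\tfrac d{dt}(\Delta_\perp-\Delta_\parallel)\le-2K(\Delta_\perp-\Delta_\parallel).$$

If $\Delta_\perp\le\Delta_\parallel$ at some time in $[0,S]$, it follows that $\Delta_\perp(S)\le\Delta_\parallel(S)=0$. Otherwise $\dot\Delta_\perp\le-\mu\Delta_\perp/2$ throughout, and Lemma 3 gives

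$$\Delta_\perp(S)\le e^{-\mu S/2}B\sqrt N/\mu\le B/\mu.$$

Finally, by Lemma 2, moving $z$ to the net changes each state by at most $e^{KS}/N$. ∎

### 2) Sensitivity and concentration

Fix $z\in\mathcal Z$. Compare a good pairing and mismatch vector with any other pairing and mismatch vector, whose error is denoted $\hat e^z$. Let $\mathcal D$ be the set of nodes at which the mismatch, or the partner of some half-edge, differs.

The second solution solves the equations of the first network with a forcing $b$ supported on $\mathcal D$. We have $\|b_j\|\le2B+d\sigma D$, and $\|b_j\|\le2B$ if only mismatches change. For a probability vector $w$, Lemma 2 yields

$$\sum_jw_j\|e_j^z-\hat e_j^z\|\le\sum_{j\in\mathcal D}\alpha_j\sup_t\|b_j(t)\|,\qquad \alpha=\int_0^Se^{K\theta}P_\theta(w+\pi)\,d\theta. \tag{8}$$

Here $P_\theta$ belongs to the first graph, and $\alpha$ does not depend on the mismatches. Since $\|P_\theta(w+\pi)\|\le e^{-\mu\theta}\|w\|+2N^{-1/2}$,

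$$\sigma\|\alpha\|\le C\|w\|+N^{-1/2+o(1)}. \tag{9}$$

Write $\mathbb E_\gamma$ for expectation over the mismatches alone.

**Lemma 5.** Let $\Theta$ be a bounded function of the pairing and the mismatches. The pairing may be conditioned to contain prescribed pairs. Suppose that each good pairing has a vector $\beta\ge0$, with $\|\beta\|\le\beta_0$, such that every change from that pairing and any $\gamma$ alters $\Theta$ by at most $\sum_{j\in\mathcal D}\beta_j$. If $\Pr(\mathbb E_\gamma\Theta\le a)\ge c_0>0$, then for $\zeta>0$,

$$\Pr(\text{good},\ \Theta>a+\zeta)\le\frac2{c_0}\exp\Big(-\frac{\zeta^2}{256\,d\,\beta_0^2}\Big).$$

*Proof.* List the unprescribed half-edges by a uniform permutation $\varpi$, and pair consecutive entries. Talagrand's inequality [23, Theorem 5.1] states that $\mathbb E\exp(d_c(\varpi,A)^2/16)\le1/\Pr(A)$, where

$$d_c(\varpi,A)=\sup_{u\ge0,\ \|u\|=1}\ \min_{\varpi'\in A}\sum_{l:\,\varpi(l)\ne\varpi'(l)}u_l.$$

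Take $A=\{\mathbb E_\gamma\Theta\le a\}$. Give both positions of a pair joining $i$ and $j$ the weight $\beta_i+\beta_j$. These weights have norm at most $2\sqrt d\,\beta_0$, and their sum over the changed positions is at least $\sum_{j\in\mathcal D}\beta_j$. Hence a good pairing with $\mathbb E_\gamma\Theta>a+\zeta/2$ has $d_c\ge\zeta/(4\sqrt d\,\beta_0)$, and Markov's inequality bounds the probability of this event.

For a fixed good pairing, the bounded differences inequality [24] bounds the probability of $\Theta>\mathbb E_\gamma\Theta+\zeta/2$ by $\exp(-\zeta^2/(2\beta_0^2))$. Add the two bounds. ∎

Call $\Theta$ a *local average* if it is an average, over nodes or half-edges $i$, of terms $\chi_i(\sum_jw_j^i\|e_j^z\|)$ such that:

- the functions $\chi_i$ are uniformly bounded and Lipschitz on $[0,D]$;
- the probability vectors $w^i$ average to $\pi$;
- $\chi_i$ and $w^i$ are determined by the pairing and mismatches within distance $O(\ln\ln N)$ of $i$.

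For a local average, Lemma 5 applies with

$$\beta_0=N^{-1/2+o(1)}. \tag{10}$$

Indeed, $\chi_i$ or $w^i$ changes for at most $N^{o(1)}|\mathcal D|$ indices. The change in the other terms is bounded by (8) and (9) with $w=\pi$.

### 3) Proof of part 1

Fix $\epsilon>0$ and $\tau<\tau_1<\tau_2$. Put

$$r=\min\{\lfloor v\tau_1\rfloor,\ \lceil2\log_{d-1}\ln N\rceil\}.$$

For a half-edge $\mathsf h$, consider the nonbacktracking paths that start at its node and do not leave through $\mathsf h$. Call $\mathsf h$ *free* if those of length at most $r$ have distinct endpoints. Let $w^{\mathsf h}$ be the law of the endpoint of a uniform such path of length $r$, and set

$$\Psi_{\mathsf h}=\sum_jw_j^{\mathsf h}\|e_j^z\|.$$

The vectors $w^{\mathsf h}$ average to $\pi$. By Lemma 3 and the exchangeability of half-edges,

$$\mathbb E[\mathbf 1_{\rm good}\Psi_{\mathsf h}]\le B/(c_d\sigma).$$

By (5), $\mathsf h$ is free with probability $1-o(1)$. Hence $\Pr(\mathbb E_\gamma\Psi_{\mathsf h}\le\epsilon\mid\mathsf h\text{ free})\ge c_1/2$ for large $N$. By relabeling, this probability is unchanged if we condition on the particular tree of pairs explored from $\mathsf h$.

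Given that tree, the remaining pairing is uniform, and $w^{\mathsf h}$ is a fixed vector of norm $(d-1)^{-r/2}$. Lemma 5, (8) and (9) give

$$\Pr(\text{good},\ \mathsf h\text{ free},\ \Psi_{\mathsf h}>2\epsilon)\le\delta_N:=Ce^{-c(d-1)^r}. \tag{11}$$

Call $\mathsf h$ *bad* if it is free and $\Psi_{\mathsf h}>3\epsilon$. We claim that whp, simultaneously for all $z\in\mathcal Z$, there are $o(N_\tau)$ bad half-edges.

If $\tau\ge T$, then $(d-1)^r/\ln N\to\infty$. A union bound in (11) shows that there are none.

If $\tau<T$, consider the local average

$$\Theta=\frac1{dN}\sum_{\mathsf h\text{ free}}\min\{1,(\Psi_{\mathsf h}/\epsilon-2)_+\},$$

which bounds the fraction of bad half-edges. By (11) and Markov's inequality, $\Pr(\mathbb E_\gamma\Theta\le2\delta_N/c_1)\ge c_1/2$. Lemma 5, (10) and a union bound over $\mathcal Z$ now give

$$\Theta\le2\delta_N/c_1+N^{-1/3}$$

whp. This is $o(N_\tau/N)$, because $N_\tau/N=N^{-o(1)}$ and $(d-1)^r/e^{\kappa\sigma\tau}\to\infty$. The claim follows.

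Now start the walk at any node $i$, and put $\ell_0=\min\{r,\lfloor\sqrt\sigma\rfloor\}$. With probability $1-o(1)$, the depth $\ell$ of $\tilde X_{\tau_2}$ is at least $r+\ell_0$. Given $\ell$, the node $X_{\tau_2}$ is the endpoint of a uniform nonbacktracking path of length $\ell$. Let $\mathsf h$ be the half-edge through which this path arrives at step $\ell-r$. Given $\mathsf h$, the endpoint has law $w^{\mathsf h}$.

This $\mathsf h$ is free with probability at least $1-2^{1-\ell_0}$. To see this, take the ball of radius $2r$ about the position at step $\ell-r-\ell_0$. It contains at most one cycle, and if it contains none, then $\mathsf h$ is free. Otherwise, with at most one exception, each of the next $\ell_0$ steps leads away from the cycle with conditional probability at least $1/2$. After such a step, the part of the ball ahead of the path is a tree.

Therefore, uniformly in $i$,

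$$\mathbb E_i\|e^z_{X_{\tau_2}}\|\le3\epsilon+D\Pr\nolimits_i(\mathsf h\text{ is bad})+o(1).$$

For a uniform starting node, $\mathsf h$ is uniform. The sum of $\Pr_i(\mathsf h\text{ is bad})$ over $i$ is thus $o(N_\tau)$, so this probability exceeds $\epsilon$ for at most $N_\tau$ nodes.

Given a steady motion and $t$, choose $z$ by Lemma 4 at time $t-\tau_2$. By (3) and (4), all the remaining nodes satisfy

$$\operatorname{dist}(x_i(t),\mathcal K_\tau[t])\le e^{K\tau_2}\big((3+D)\epsilon+2B(\tau_2-\tau)\big)+o(1).$$

Taking $\epsilon$ and $\tau_2-\tau$ small proves part 1.

### 4) Proof of part 2

We may assume $N_\tau\ge1$, that is, $e^{\kappa\sigma\tau}\le\ln N$. Fix $\tau'\in(0,\tau)$ and $\epsilon>0$. Apply Proposition 1 with horizon $\tau'$, and fix one of its patterns $\gamma^p$. Put

$$r^-=\lfloor v\tau'-\sigma^{2/3}\rfloor,\qquad r^+=\lceil v\tau'+\sigma^{2/3}\rceil. \tag{12}$$

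Both are $O(\ln\ln N)$. Call a node $i$ *clean* if $\iota_i$ is injective on the ball of radius $r^+$. Call it *matched* if, in addition, $\|\gamma_{\iota_i(\omega)}-\gamma^p_\omega\|<\epsilon$ for all tree vertices $\omega$ of depth at most $r^-$.

By (5), whp at least half of the nodes are clean. Given the pairing, every clean node is matched with the same probability $\lambda$. The pattern uses finitely many points of the support of the mismatch law, so

$$\lambda\ge\exp(-Ce^{\kappa\sigma\tau'}).$$

In particular, $\lambda=N^{-o(1)}$ and $N\lambda/N_\tau\to\infty$.

Let $w^i$ be the law of $X_{\tau'}$ started from $i$, conditioned on the depth of $\tilde X_{\tau'}$ lying in $[r^-,r^+]$. This conditioning event has probability $1-o(1)$. The $w^i$ average to $\pi$, and $\|w^i\|^2\le(d-1)^{-r^-}$ for clean $i$. Define

$$\Psi_i=\sum_jw_j^i\|e_j^z\|,\qquad \Xi=\frac1N\sum_{i\text{ matched}}(2\epsilon-\Psi_i).$$

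Conditioning a clean node to be matched amounts to resampling at most $3(d-1)^{r^-}$ mismatches. On a good pairing, (8), (9) and the Cauchy–Schwarz inequality therefore give

$$\mathbb E_\gamma[\Psi_i\mid i\text{ matched}]\le\mathbb E_\gamma\Psi_i+C/\sigma.$$

By Lemma 3, the average of the $\Psi_i$ is at most $B/\mu$. Thus $\mathbb E_\gamma\Xi\ge3\epsilon\lambda/4$ for large $N$, on every good pairing with at least half of its nodes clean.

Apply Lemma 5 and (10) to the local average $-\Xi$, with $\zeta=\epsilon\lambda/4$. Whp, $\Xi\ge\epsilon\lambda/2$ for all $z\in\mathcal Z$ and all $p$. Each summand is at most $2\epsilon$, so at least $N\lambda/4\ge N_\tau$ matched nodes have $\Psi_i<2\epsilon$.

Given a steady motion and $t$, choose $z$ by Lemma 4 at time $t-\tau'$. For each fixed $\theta<\tau'$, the depth of $\tilde X_\theta$ is at most $r^-$ with probability $1-o(1)$. At the nodes just found, (7) therefore gives

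$$\|x_i(t)-y^p(\bar x(t-\tau'))\|\le e^{K\tau}(2+B\tau)\epsilon+o(1).$$

By Proposition 1 and (3), every point of $\mathcal K_\tau[t]$ is within $\epsilon+2Be^{K\tau}(\tau-\tau')$ of one of these targets. Taking $\epsilon$ and $\tau-\tau'$ small completes the proof. ∎

### 5) Proofs of the corollaries

On a steady motion, Lemma 3 gives

$$\|\dot{\bar x}-f(\bar x)\|\le KB/\mu+B\Big\|\frac1N\sum_j\gamma_j\Big\|.$$

The right side tends to zero in probability. For fixed $\tau$, it follows that, uniformly,

$$\bar x(t)=\phi_\tau(\bar x(t-\tau))+o(1). \tag{13}$$

For Corollary 1(a), apply part 1 of Theorem 1 with $\tau$ slightly above $T$, where eventually $N_\tau<1$. If $T>0$, apply part 2 with $\tau$ slightly below $T$, where eventually $N_\tau\ge1$. Then use (3) and (13).

Sufficiency in (b) is the case $T=0$. For necessity, fix $s\in\Omega$. Two parameter values with different $G(s)g$ separate the state after a short time, and a common subsequent flow keeps the two states distinct. Hence $\rho_\tau(s)>0$ for all $\tau>0$, and $\min_\Omega\rho_\tau>0$ by continuity. If $\sigma/\ln\ln N$ does not tend to infinity, then $N_\tau\ge1$ along a subsequence for some $\tau>0$. On that subsequence, part 2 and (13) give $\max_i\|e_i\|\ge\min_\Omega\rho_\tau-o(1)$.

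For Corollary 2, choose $t_1>0$ so that $G$ has rank $n$ along $\phi_\theta(s)$ for $0\le\theta\le t_1$. For small $\xi\in\mathbb R^n$, the path $\phi_\theta(s)+\theta\xi/t_1$ is produced by a continuous input of size $O(\|\xi\|)$, which lies in $\mathcal P$. Take $\xi=\phi_{t_1}(s')-\phi_{t_1}(s)$ and use zero input afterward. This shows that $\phi_\tau(s')\in\mathcal K_\tau(s)$ for all $s'$ near $s$ and all $\tau\ge t_1$.

Sensitivity now gives $\rho_\tau(s)>\delta$ for some $\tau$. By continuity, this holds with a positive margin on a neighborhood $U$ of $s$. Apply part 2 and (13). ∎

## Appendix D: Proof of Theorem 2

*Part 1.* We use the nonbacktracking spectral estimate, as in [17]. The endpoint of a uniform nonbacktracking path of length $\ell$ has transition matrix $\varphi_\ell(A)$, where $A$ is the unweighted adjacency matrix and

$$\varphi_0=1,\qquad \varphi_1(\lambda)=\lambda/d,\qquad (d-1)\varphi_{\ell+1}=\lambda\varphi_\ell-\varphi_{\ell-1}.$$

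In terms of the Chebyshev polynomials $T_\ell$ and $U_\ell$,

$$\varphi_\ell(2\sqrt{d-1}\,y)=(d-1)^{-\ell/2}\Big(\tfrac2dT_\ell(y)+\tfrac{d-2}dU_\ell(y)\Big).$$

Fix $\vartheta>0$. Whp all nontrivial eigenvalues correspond to $|y|\le\cosh\vartheta$. Every row of $\varphi_\ell(A)$ is then within Euclidean distance $(\ell+1)e^{\vartheta\ell}(d-1)^{-\ell/2}$ of $\pi$.

Fix $\tau<\tau_1<\tau_2$. The depth at time $\tau_2$ exceeds $v\tau_1$ with probability $1-o(1)$. For admissible $\gamma$, the two bounds of Lemma 3 give, at every time,

$$\mathbb E_i\|e_{X_{\tau_2}}\|\le o(1)+\frac B\mu+\frac{2B(d-1)^{v\tau/2}}{\mu-K}\sup_{\ell\ge v\tau_1}(\ell+1)e^{\vartheta\ell}(d-1)^{-\ell/2}.$$

For small $\vartheta$ this tends to zero. Apply (3) and (4) with $\tau_2$ close to $\tau$.

*Part 2.* Apply Proposition 1 with a horizon $\tau'<\tau$, and define $r^\pm$ by (12). Map $J$ copies of the tree ball of radius $r^+$ into the graph by $\iota_1,\dots,\iota_J$. Call a vertex of these copies *shared* if another vertex has the same image.

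Since $e^{\kappa\sigma\tau}\le N$, we have $(d-1)^{r^+}\le Ne^{-c\sigma}$. By (5), each vertex is shared with probability $O(\sigma^2e^{-c\sigma})$. There are $O(\sigma)$ spheres, so whp the shared fraction of every sphere is uniformly $o(1)$.

For each unshared vertex $\omega$ of depth at most $r^-$ in copy $p$, give its image the mismatch $\gamma^p_\omega$. Give all other nodes mismatch zero. At most $3J(d-1)^{r^-}$ mismatches are nonzero, so $\gamma$ is admissible for large $N$.

At node $p$, the integral in (7), with horizon $\tau'$, tends to zero. Apart from a mass $o(1)$, the law of $X_{\tau'}$ is carried by images of unshared vertices with depth in $[r^-,r^+]$. This part has atoms of size at most $(d-1)^{-r^-}$. The Cauchy–Schwarz inequality and Lemma 3 give

$$\mathbb E_p\|e_{X_{\tau'}}\|\le o(1)+\frac{2B\sqrt{3J}}{\mu-K}\to0.$$

By (7), node $p$ follows $y^p(\bar x(t-\tau'))$ with a uniformly vanishing error. Take $\epsilon$ and $\tau-\tau'$ small, and combine Proposition 1, (3) and part 1. ∎

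## Appendix E: Proof of Theorem 3

Applying $P_\theta$ to an eigenvector for $\mu$ gives $e^{-\mu\theta}\le2\operatorname{tv}(\theta)$. Hence cutoff implies $\mu\to\infty$. For each $\epsilon>0$, Lemma 3 gives

$$\mathbb E_i\|e_{X_{T+\epsilon}}(t)\|\le B/\mu+D\operatorname{tv}(T+\epsilon)\to0.$$

Variation of constants gives $\|e_j(t)\|\le\mathbb E_j\|e_{X_\epsilon}(t-\epsilon)\|+2B\epsilon$. Since $\epsilon$ is arbitrary,

$$\max_i\mathbb E_i\|e_{X_T}(t)\|\to0 \tag{14}$$

uniformly. With (4), this proves part 1.

For part 2, choose $T_N\uparrow T$ slowly enough that $\operatorname{tv}(T_N)\to1$. There are a node $i$ and a set $A$ with $P_{T_N}(i,A)\to1$ and $\pi(A)\to0$. Define

$$\psi(j)=\max\{\theta\in[0,T]:P_\theta(j,A)\ge1/2\},$$

with $\psi(j)=0$ if the set is empty. Set $\gamma_j=u(\psi(j))$. We claim that $\psi(X_\theta)\to T-\theta$ in probability for each $\theta\in(0,T)$.

First, $\mathbb E_iP_{T_N-\theta}(X_\theta,A)\to1$. Hence $\psi(X_\theta)\ge T_N-\theta$ with probability tending to one.

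For the other direction we use a maximal function, as in [18]. Let $M(j)=\sup_{\theta'\ge0}P_{\theta'}(j,A)$. Stein's theorem [25, Chapter III] bounds the maximal operator of a symmetric Markov semigroup on $L^2(\pi)$ by a universal constant. Thus $\sum_j\pi_jM(j)\le C\sqrt{\pi(A)}$.

If $\psi(j)\ge T-\theta+\epsilon$, then $(P_{T-\theta+\epsilon}M)(j)\ge1/2$. Markov's inequality gives

$$\Pr\nolimits_i\big(\psi(X_\theta)\ge T-\theta+\epsilon\big)\le2(P_{T+\epsilon}M)(i)\le C\sqrt{\pi(A)}+2\operatorname{tv}(T+\epsilon)\to0.$$

This proves the claim. Consequently, $\Pr_i(\gamma_{X_\theta}\ne u(T-\theta))\to0$ for all but finitely many $\theta$.

The configuration $x'_j=y$ for all $j$ solves (1) with forcing $b_j=G(y)(u-\gamma_j)$. Lemma 2, (14) and dominated convergence complete the proof. ∎

## References

[1] L. M. Pecora and T. L. Carroll, "Master stability functions for synchronized coupled systems," *Phys. Rev. Lett.*, vol. 80, 1998.

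[2] J. G. Restrepo, E. Ott, and B. R. Hunt, "Spatial patterns of desynchronization bursts in networks," *Phys. Rev. E*, vol. 69, 2004.

[3] J. Sun, E. M. Bollt, and T. Nishikawa, "Master stability functions for coupled nearly identical dynamical systems," *EPL*, vol. 85, 2009.

[4] F. Sorrentino and M. Porfiri, "Analysis of parameter mismatches in the master stability function for network synchronization," *EPL*, vol. 93, 2011.

[5] S. Manaffam and A. Seyedi, "Probability of stability of synchronization in random networks of mismatched oscillators," arXiv:1407.7273, 2014.

[6] S. Manaffam, A. Seyedi, A. Vosoughi, and T. Javidi, "Bounded stability in networked systems with parameter mismatch and adaptive decentralized estimation," arXiv:1511.05610, 2015.

[7] T. Pereira, J. Eldering, M. Rasmussen, and A. Veneziani, "Towards a theory for diffusive coupling functions allowing persistent synchronization," *Nonlinearity*, vol. 27, 2014.

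[8] J. M. Montenbruck, M. Bürger, and F. Allgöwer, "Practical synchronization with diffusive couplings," *Automatica*, vol. 53, 2015.

[9] E. Panteley and A. Loría, "Synchronization and dynamic consensus of heterogeneous networked systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[10] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," *Automatica*, vol. 117, 2020.

[11] A. Ardelean, G. Casadei, and P. Frasca, "Scalable practical synchronization of heterogeneous linear systems," arXiv:2611.12423, 2026.

[12] D. Sclosa and M. Tanzi, "Action convergence of nonlinear operators and coupled dynamics on graph limits," arXiv:2611.40918, 2026.

[13] H. F. Weinberger, "Invariant sets for weakly coupled parabolic and elliptic systems," *Rend. Mat.*, vol. 8, 1975.

[14] M. E. Villanueva, B. Houska, and B. Chachuat, "Unified framework for the propagation of continuous-time enclosures for parametric nonlinear ODEs," *J. Global Optim.*, vol. 62, 2015.

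[15] V. Bapst and G. Semerjian, "Lifshitz tails on the Bethe lattice: a combinatorial approach," *J. Stat. Phys.*, vol. 145, 2011.

[16] E. Lubetzky and A. Sly, "Cutoff phenomena for random walks on random regular graphs," *Duke Math. J.*, vol. 153, 2010.

[17] E. Lubetzky and Y. Peres, "Cutoff on all Ramanujan graphs," *Geom. Funct. Anal.*, vol. 26, 2016.

[18] R. Basu, J. Hermon, and Y. Peres, "Characterization of cutoff for reversible Markov chains," *Ann. Probab.*, vol. 45, 2017.

[19] J. Mallet-Paret and G. R. Sell, "Inertial manifolds for reaction diffusion equations in higher space dimensions," *J. Amer. Math. Soc.*, vol. 1, 1988.

[20] W. Tucker, "A rigorous ODE solver and Smale's 14th problem," *Found. Comput. Math.*, vol. 2, 2002.

[21] B. Bollobás, "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs," *European J. Combin.*, vol. 1, 1980.

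[22] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[23] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[24] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

[25] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton Univ. Press, 1970.
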